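# Pruned Fourier representations of Gaussian processes on a cube are near-optimal above a sharp oversampling threshold of $2^d$

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Kernel operators and effective dimension · 3 A doubling inequality · 4 Error analysis · 5 Sharpness of the threshold · 6 Generalizations and conclusions · A Enlargement of the domain · B Eigenvalue estimates from cell masses

**Abstract.** We determine how much is lost by representing a stationary Gaussian process on $[0,1]^d$ with complex exponentials in place of its Karhunen–Loève basis. For every continuous stationary kernel, every rank $r$ and every $\delta>0$, one can choose at most $(2^d+\delta)r+2$ frequencies from the spectrum, with positive weights, whose error is within a factor $C(d,\delta)$ of the best rank-$r$ error in every unitarily invariant norm. No smoothness or bandwidth assumption is needed. When the frequencies must come from the spectrum, or from a given equispaced grid containing it, the constant $2^d$ cannot be lowered in any dimension. For unrestricted real frequencies with positive weights, the threshold lies between $2^d-d$ and $2^d$. The main tool is an inequality for the effective dimension when the domain is doubled and the accuracy is squared at the same time. We also bound the resulting errors in the posterior mean at the data points and in the log-determinant. The results concern existence; we do not give a fast algorithm for choosing the frequencies.

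## 1 Introduction

Gaussian process (GP) regression on $N$ points requires solves and determinants with the matrix $K+\sigma^2I$, where $K_{ij}=k(x_i-x_j)$. Weight-space methods reduce this cost by replacing $k$ with a kernel of low rank. The best such kernel is the truncated Karhunen–Loève expansion. Plane waves are often preferred because they are explicit and admit fast transforms. In particular, the equispaced Fourier method (EFGP) of Barnett, Greengard and Rachh [3] assembles its weight-space system with nonuniform FFTs. This paper asks how many more basis functions that choice can require.

Let $D=[0,1]^d$ and $e_\xi(x)=e^{2\pi i\langle\xi,x\rangle}$. By Bochner's theorem, the continuous stationary kernels are the functions
$$k_\mu(t)=\int_{\mathbb R^d}e_\xi(t)\,d\mu(\xi),$$
where $\mu$ is a finite positive measure. Let $K_\mu$ be the integral operator with kernel $k_\mu(x-y)$ on $L^2(D)$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, and put
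$$\tau_r=\tau_r(\mu)=\sum_{j>r}\lambda_j .$$
A *Fourier representation with $M$ frequencies* is a positive measure $\nu=\sum_{j=1}^Mw_j\delta_{\xi_j}$. It corresponds to the process $\sum_j\beta_j\sqrt{w_j}\,e_{\xi_j}$ with independent standard normal coefficients. We write $s_j(A)$ for the singular values of $A$, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for its operator, Frobenius and trace norms.

**Theorem 1 (Upper bound).** *For $d\ge1$ and $\delta>0$ there is $C=C(d,\delta)$ with the following property. For every finite positive measure $\mu$ on $\mathbb R^d$ and every $r\ge1$, there is a Fourier representation $\nu$ with at most $(2^d+\delta)r+2$ frequencies, all in the support of $\mu$, such that:*

*(a) for every $m\ge1$,*
$$\sum_{j=1}^m s_j(K_\mu-K_\nu)\le C\sum_{j=r+1}^{r+m}\lambda_j;\tag{1}$$

*(b) on $[-1,1]^d$ we have $k_\mu-k_\nu=\int e_\xi\,d\kappa(\xi)$ for a complex measure $\kappa$ of total variation at most $C\tau_r$. In particular, $|k_\mu-k_\nu|\le C\tau_r$ there.*

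By Ky Fan's dominance theorem, (1) says that in every unitarily invariant norm the error is at most $C$ times that of the best rank-$r$ operator. If $\mu$ is itself a fine equispaced discretization, the theorem prunes that grid. The number of frequencies retained cannot be reduced.

**Theorem 2 (Lower bound).** *Let $d\ge1$ and $c,C>0$.*

*(i) Suppose $c<2^d$. For arbitrarily large $r$ there are $h>0$ and a real kernel $k_\mu$, with $\mu$ finitely supported in $h\mathbb Z^d$, such that every Fourier representation $\nu$ with at most $cr$ frequencies in $h\mathbb Z^d$ satisfies $\|K_\mu-K_\nu\|>C\tau_r$.*

*(ii) If $c<2^d-d$, the same holds with the frequencies of $\nu$ allowed anywhere in $\mathbb R^d$.*

The oversampling threshold is therefore exactly $2^d$ for pruning, and $2^d(1-O(d2^{-d}))$ for free frequencies. The number $2^d$ is the volume of the difference set $D-D$. The same ratio, in frequency space, gives the length of the Toeplitz vector in EFGP.

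Several kinds of earlier bound are summarized in Table 1. Explicit quadratures are known for particular kernels [3, 4, 8]. In one dimension, their accuracy has been related to eigenvalues of Toeplitz matrices [6] and of the prolate operator [13]. Random features [14] sampled by leverage scores [1, 2] apply to every kernel, but their number grows polynomially with the relative precision.

The closest result is that of Kapralov, Lawrence, Makarov, Musco and Sheth [10]; see also [12]. They approximate a positive semidefinite Toeplitz matrix by a low-rank Toeplitz matrix. Their multiplicative error factor is $1+\varepsilon$, which is better than ours. Their result is one-dimensional, has logarithmic factors in the rank, and has an additive error. They ask whether the additive error can be removed and what rank is needed. Theorems 1 and 2 address the constant-factor form of these questions for kernels on a cube. We are not aware of an earlier determination of the threshold for $d\ge2$.

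| | setting | number of terms | error |
|---|---|---|---|
| [3, 4] | squared-exponential, Matérn | explicit in $\varepsilon$ | $\varepsilon$, uniformly |
| [1, 2] | any stationary kernel | about $\varepsilon^{-2}\mathcal N\log\mathcal N$ | between $\pm\varepsilon(K+\lambda I)$ |
| [10] | $n\times n$ Toeplitz matrix $T$ | about $r\,\varepsilon^{-1}\log(1/\eta)\,\mathrm{polylog}\,n$ | $(1+\varepsilon)\,\mathrm{opt}_F+\eta\Vert T\Vert_F$ |
| Theorem 1 | any continuous stationary kernel on $[0,1]^d$ | $(2^d+\delta)r+2$ | $C(d,\delta)\,\mathrm{opt}$ |

Table 1: *Sizes of Fourier approximations. Here $\mathcal N$ is the effective dimension of $K/\lambda$, and "opt" is the best rank-$r$ error.*

The difficulty is the following. The set $D-D$ is covered by $2^d$ copies of $D$, so Carathéodory's theorem, used as in [9], gives a rule with about $2^dr$ nodes. That argument bounds the error only by a multiple of $\sqrt{k(0)\tau_r}$. We must square the accuracy without increasing the number of nodes.

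An algebraic fact, related to Lech's inequality [11], suggests that this is possible. If an ideal of polynomials in $d$ variables has codimension $r$, then its square has codimension at most $2^dr$. The usual proof passes to leading monomials and gives no control of conditioning. Theorem 3 below is a stable counterpart.

Section 2 fixes notation and Section 3 proves Theorem 3. Section 4 deduces Theorem 1 and applies it to regression. Section 5 proves Theorem 2, and Section 6 lists what remains open. Two auxiliary estimates are proved in the appendices.

## 2 Kernel operators and effective dimension

Let $\Omega$ be a cube with Lebesgue measure, or a finite subset of $\mathbb Z^d$ with counting measure. On $L^2(\Omega)$ define
$$K^\Omega_\mu=\int e_\xi e_\xi^*\,d\mu(\xi),$$
so that $K_\mu=K^D_\mu$. Translating $\Omega$ gives a unitarily equivalent operator, so we may center $D$ at the origin when convenient. The variational characterization of eigenvalues gives
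$$\tau_r(\mu)=\min_{\dim V\le r}\int\operatorname{dist}_{L^2(D)}(e_\xi,V)^2\,d\mu(\xi).\tag{2}$$

For a positive trace-class operator $A$, put
$$\Pi(A)=A(I+A)^{-1},\qquad \mathcal N(A)=\operatorname{tr}\Pi(A).$$
The number $\mathcal N(A)$ is the effective dimension of $A$. It is continuous in trace norm. The next lemma collects the other standard properties we need.

**Lemma 1.** *Let $A,B$ be positive trace-class operators.*

*(a) $\mathcal N(A)\le\|(I-Y)A^{1/2}\|_F^2+\|Y\|_F^2$ for every $Y$.*

*(b) $\mathcal N(A)\le\mathcal N(B)$ if $A\preceq B$, and $\mathcal N(ZAZ^*)\le\mathcal N(A)$ if $\|Z\|\le1$.*

*(c) $\mathcal N(A+B)\le\mathcal N(A)+\mathcal N(B)$.*

*(d) $\operatorname{tr}A(I+A+B)^{-1}\ge\mathcal N(A)-\operatorname{tr}\Pi(A)\Pi(B)$.*

*Proof.* Work in an eigenbasis of $A$, with eigenvalues $a_j$. The right side of (a) is at least $\sum_j(a_j|1-Y_{jj}|^2+|Y_{jj}|^2)\ge\sum_ja_j/(1+a_j)$. Part (b) follows from the min–max principle. Part (c) holds because $(I+A+B)^{-1}$ is bounded by both $(I+A)^{-1}$ and $(I+B)^{-1}$.

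For (d), let $R=(I+B)^{-1}$. The left side equals $\mathcal N(R^{1/2}AR^{1/2})$. The function $f(x)=x/(1+x)$ is concave with $f(0)=0$. For each unit vector $v$, Jensen's inequality therefore gives
$$f(\langle AR^{1/2}v,R^{1/2}v\rangle)\ge\langle f(A)R^{1/2}v,R^{1/2}v\rangle .$$
Sum over an eigenbasis of $R^{1/2}AR^{1/2}$ and use $R=I-\Pi(B)$. □

We now define the measure that encodes squared accuracy. Relative to $\Omega$, put
$$\varepsilon_\mu(\xi)=\frac{\langle(I+K^\Omega_\mu)^{-1}e_\xi,e_\xi\rangle}{|\Omega|},\qquad d\mu^\sharp=\frac{d\mu}{\varepsilon_\mu}.\tag{3}$$
The number $\varepsilon_\mu(\xi)$ is a regularized squared distance from $e_\xi$ to the dominant eigenspace. It lies between $(1+\|K_\mu^\Omega\|)^{-1}$ and $1$, and
$$\int\varepsilon_\mu\,d\mu=\mathcal N(K^\Omega_\mu)/|\Omega|.\tag{4}$$

## 3 A doubling inequality

The following theorem is the main analytical result of the paper.

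**Theorem 3 (Doubling inequality).** *For $0<\delta\le1$ there is $\Lambda=\Lambda(d,\delta)$ with the following property. Let $\Omega,\Omega'$ be axis-parallel cubes of sides $\ell$ and $(2-\delta)\ell$. For every finite positive measure $\mu$, with $\mu^\sharp$ defined relative to $\Omega$,*
$$\mathcal N\big(\Lambda^{-1}K^{\Omega'}_{\mu^\sharp}\big)\le(2^d+\delta)\,\mathcal N\big(K^\Omega_\mu\big).\tag{5}$$

We first prove a lattice version with an additive error proportional to the number of lattice points. That error is far too large when the effective dimension is small. We remove it by applying the lattice version to a superposition of many randomly shifted copies of $\mu$.

In this section, $D_n=\{0,\dots,n-1\}^d$ and $E_n=D_n+D_n=\{0,\dots,2n-2\}^d$.

### 3.1 Lattice estimate with additive error

**Proposition 3.1.** *For every $\delta_1>0$ there are $\Lambda$ and $n_0$, depending only on $d$ and $\delta_1$, such that for all $n\ge n_0$ and all $\mu$,*
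$$\mathcal N\big(\Lambda^{-1}K^{E_n}_{\mu^\sharp}\big)\le2^d\,\mathcal N\big(K^{D_n}_\mu\big)+\delta_1n^d,$$
*where $\mu^\sharp$ is defined relative to $D_n$.*

*Proof.* Write $K=K_\mu^{D_n}$. Let $\Gamma\ge1$ be a large parameter. In this proof, constants in $O(\cdot)$ depend only on $d$, and $n$ is large in terms of $\Gamma$.

Put $u_0=1$, $u_i(x)=x_i/n$ and $u=(u_1,\dots,u_d)$. For $\theta\in\mathbb R^{d+1}$ define the diagonal weight and the resolvent
$$Z_\theta=\exp\Big(-\sum_{i=0}^d\theta_iu_i-\frac\Gamma2|u|^2\Big),\qquad R=R_\theta=(I+Z_\theta KZ_\theta)^{-1},\qquad\Pi=I-R.$$
Choose the $\theta_i$ independently and uniformly in $[0,T_i]$, where $T_0=\Gamma^4$ and $T_1=\dots=T_d=\Gamma^2$. Then $Z_\theta\le1$ on $D_n$. We show that $R$ is typically close to a projection, concentrated near the diagonal, and almost translation invariant.

*Step 1: concentration near the diagonal.* Differentiation gives $\partial_{\theta_i}R=Ru_i\Pi+\Pi u_iR$. Also $[u_i,R]=\Pi u_iR-Ru_i\Pi$. Set $v_i=\|R^{1/2}u_i\Pi^{1/2}\|_F^2$. Then
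$$\|\partial_{\theta_i}R\|_F\le2\sqrt{v_i},\qquad\|[u_i,R]\|_F\le2\sqrt{v_i},\qquad\operatorname{tr}R-\operatorname{tr}R^2=v_0.\tag{6}$$
Moreover $\partial_{\theta_i}\operatorname{tr}(u_iR)=2v_i$ and $0\le\operatorname{tr}(u_iR)\le n^d$. So, whatever the other coordinates of $\theta$ are,
$$\int_{\mathbb R}v_i\,d\theta_i\le n^d/2.\tag{7}$$
In particular $\mathbb Ev_i\le n^d/(2T_i)$.

For $s\in\mathbb Z^d$ let $\gamma(s)=\exp(-\Gamma|s|^2/(2n^2))$, and let $R^\gamma(x,x')=\gamma(x-x')R(x,x')$. Since $(1-\gamma(s))^2\le\Gamma|s|^2/(2n^2)$,
$$\mathbb E\|R^\gamma-R\|_F^2\le\frac\Gamma2\sum_{i=1}^d\mathbb E\|[u_i,R]\|_F^2=O(n^d/\Gamma).\tag{8}$$

*Step 2: translation invariance.* Extend $R$ by zero to $\mathbb Z^d\times\mathbb Z^d$ and put $R^{(s)}(x,x')=R(x+s,x'+s)$. Write $y=s/n$. By stationarity, $R^{(s)}$ is the resolvent on $D_n-s$ with weight $Z_{\tilde\theta}$, where
$$\tilde\theta_i=\theta_i+\Gamma y_i\quad(i\ge1),\qquad\tilde\theta_0=\theta_0+\sum_{i\ge1}\theta_iy_i+\frac\Gamma2|y|^2.$$

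By the block inversion formula, deleting $q$ points from the domain changes the zero-extended resolvent by a positive matrix of rank at most $q$ and norm at most $1$. Passing through $D_n\cap(D_n-s)$ gives
$$\|R^{(s)}-R_{\tilde\theta}\|_F\le2\,(n^d|y|_1)^{1/2}.$$

Move from $\theta$ to $\tilde\theta$ one coordinate at a time, with coordinate $0$ last. The displacement in coordinate $i$ does not depend on $\theta_i$. At each fixed fraction of the $i$th move, that coordinate is therefore conditionally uniform on an interval of length $T_i$. By (6) and (7),
$$\mathbb E\|R_{\tilde\theta}-R_\theta\|_F=O\big(n^{d/2}(|y|+|y|^2)\big).$$

Now draw $s$ independently with probability $\gamma(s)/S$, where $S=\sum_s\gamma(s)$. For large $n$ we have $\mathbb E|y|^2=O(1/\Gamma)$, and hence
$$\mathbb E\|R^{(s)}-R\|_F=O(n^{d/2}\Gamma^{-1/4}).\tag{9}$$
We have $\|R^{(s)}\|_F=\|R\|_F\le n^{d/2}$. Lemma 1(b) gives $\operatorname{tr}R\ge n^d-\mathcal N(K)$. Combining these with (6)–(9),
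$$\mathbb E\operatorname{tr}(R^\gamma R^{(s)})\ge n^d-\mathcal N(K)-O(n^d\Gamma^{-1/4}).\tag{10}$$

*Step 3: products.* Let $S'=\max_{t\in\mathbb Z^d}\sum_{x\in\mathbb Z^d}\gamma(t-2x)$. Then $S\le2^dS'$, and $S/S'\to2^d$ as $n\to\infty$. Define $J:\ell^2(E_n)\to\ell^2(D_n\times D_n)$ by
$$(Jg)(x,x')=\sqrt{\gamma(x-x')/S'}\;g(x+x').$$
This is a contraction, so $Q=J^*(R\otimes R)J$ satisfies $0\preceq Q\preceq I$. Its trace is
$$\operatorname{tr}Q=\frac1{S'}\sum_{t,x,x'}\sqrt{\gamma(t-2x)\gamma(t-2x')}\;R(x,x')\,R(t-x,t-x').$$
Substitute $s=t-x-x'$. The square root becomes $\gamma(s)\gamma(x-x')$, and the last factor becomes $R^{(s)}(x',x)$. Thus
$$\operatorname{tr}Q=\frac1{S'}\sum_s\gamma(s)\operatorname{tr}(R^\gamma R^{(s)}).$$
Take $\Gamma$, and then $n_0$, large. By (10) and $|E_n|\le2^dn^d$, we can fix a value of $\theta$ for which
$$\operatorname{tr}(I-Q)\le2^d\mathcal N(K)+\delta_1n^d/2.\tag{11}$$

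*Step 4: conclusion.* Write $Z=Z_\theta$. By the parallelogram identity, there is a function $w$ on $E_n$ with
$$Z(x)^2Z(x')^2=w(x+x')\,\gamma(x-x')/S'.$$
The weight $Z$ is bounded below in terms of $d$ and $\Gamma$, and $S'\ge2^{-d}e^{-d\Gamma/2}n^d$. So $w\ge c\,n^d$ with $c=c(d,\Gamma)>0$.

We have $J(w^{1/2}e_\xi)=Ze_\xi\otimes Ze_\xi$. Also $ZRZ=(Z^{-2}+K)^{-1}\preceq(I+K)^{-1}$, so $\langle RZe_\xi,Ze_\xi\rangle\le n^d\varepsilon_\mu(\xi)$. For $B=w^{1/2}K^{E_n}_{\mu^\sharp}w^{1/2}$ this gives
$$\operatorname{tr}(QB)=\int\frac{\langle RZe_\xi,Ze_\xi\rangle^2}{\varepsilon_\mu(\xi)}\,d\mu\le n^d\operatorname{tr}(R\,ZKZ)\le n^{2d}.$$
Apply Lemma 1(b), and then Lemma 1(a) with $Y=I-Q$:
$$\mathcal N\big(\Lambda^{-1}K^{E_n}_{\mu^\sharp}\big)\le\mathcal N\Big(\frac{B}{c\,n^d\Lambda}\Big)\le\frac{n^d}{c\Lambda}+\operatorname{tr}(I-Q).$$
By (11), the choice $\Lambda=2/(c\delta_1)$ completes the proof. □

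### 3.2 Removal of the additive error

We need randomly modulated copies of a kernel to have almost additive effective dimensions. The obstacle is that dominant eigenfunctions can concentrate near the boundary, where all the copies would overlap. The next lemma spreads them out by changing the weight in a collar only.

Let $n\ge4$, let $b$ be an integer with $0\le b\le n/2$, and put $F=\{b,\dots,2n-2-b\}^d$.

**Lemma 2 (Flattening).** *Let $A$ be the matrix on $E_n$ of a nonzero stationary kernel, and let $\mathcal N_0$ be the effective dimension of its restriction to $F$. There is a weight $\alpha:E_n\to[0,1]$, equal to $1$ on $F$, such that every diagonal entry of $\Pi(\alpha^{1/2}A\alpha^{1/2})$ is at most*
$$c_0=2\mathcal N_0/(b+1)^d.$$

*Proof.* Write $A=XX^*$, with rows $X_x$. The diagonal entry at $x$ is
$$\rho_\alpha(x)=\alpha(x)\,X_x\Big(I+\sum_y\alpha(y)X_y^*X_y\Big)^{-1}X_x^*.$$
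It is continuous in $\alpha$, and nonincreasing in $\alpha(y)$ for $y\ne x$. Call $\alpha$ admissible if $\rho_\alpha\le c_0$ everywhere. By this monotonicity, the pointwise maximum of finitely many admissible weights is admissible.

Among admissible weights with values in $[0,1]$ and support in $F$, let $\alpha_0$ maximize $\sum_x\alpha_0(x)$. If $x\in F$ and $\alpha_0(x)<1$, then $\rho_{\alpha_0}(x)=c_0$, since otherwise $\alpha_0(x)$ could be increased. As $\sum_x\rho_{\alpha_0}(x)\le\mathcal N_0$, there are at most $(b+1)^d/2$ such points.

By stationarity, the translates $\alpha_0(\cdot-s)$ with $|s|_\infty\le b$ are admissible. Let $\alpha$ be their maximum. Each $x\in F$ has at least $(b+1)^d$ points of $F$ within $\ell^\infty$ distance $b$. At one of them $\alpha_0=1$, so $\alpha(x)=1$. □

*Proof of Theorem 3.* We may assume $\mu\ne0$. Choose $0<\eta<1/2$ with $2^d/(1-2\eta)\le2^d+\delta$. Put $b=\lfloor\delta n/2\rfloor$ and $\delta_1=\eta^2(\delta/2)^d/4$. Take $\Lambda$ and $n_0\ge4$ from Proposition 3.1. We first show, for $n\ge n_0$ and with $\mu^\sharp$ defined relative to $D_n$, that
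$$\mathcal N_0:=\mathcal N\big(\Lambda^{-1}K^F_{\mu^\sharp}\big)\le(2^d+\delta)\,\mathcal N\big(K^{D_n}_\mu\big).\tag{12}$$

Apply Lemma 2 to $A=\Lambda^{-1}K^{E_n}_{\mu^\sharp}$ and put $A_0=\alpha^{1/2}A\alpha^{1/2}$. Since $\alpha=1$ on $F$, we have $\mathcal N(A_0)\ge\mathcal N_0$. Let $L=\max(1,\lfloor\eta/c_0\rfloor)$. Then $L\ge\eta/(2c_0)$, and
$$(L-1)c_0\le\eta,\qquad\delta_1n^d\le\eta L\mathcal N_0.\tag{13}$$

Draw $\omega_1,\dots,\omega_L$ independently and uniformly from $[0,1]^d$. Let $A_i$ be $A_0$ conjugated by multiplication with $e_{\omega_i}$, and let $B_i=\sum_{1\le j\le L,\,j\ne i}A_j$. The expectation of $\Pi(A_i)$ is the diagonal of $\Pi(A_0)$, which is at most $c_0I$. By independence and Lemma 1(c),
$$\mathbb E\operatorname{tr}\Pi(A_i)\Pi(B_i)\le c_0(L-1)\mathcal N(A_0)\le\eta\,\mathcal N(A_0).$$
Summing Lemma 1(d) over $i$ yields
$$\mathbb E\,\mathcal N(A_1+\dots+A_L)\ge(1-\eta)L\mathcal N_0.\tag{14}$$

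Let $\mu_i$ be $\mu$ translated by $\omega_i$, and let $\bar\mu=\sum_i\mu_i$. Since $\bar\mu\ge\mu_i$, we have $\varepsilon_{\bar\mu}\le\varepsilon_{\mu_i}$. Hence $\bar\mu^\sharp\ge\sum_i\mu_i^\sharp$, and $\mu_i^\sharp$ is the translate of $\mu^\sharp$ by $\omega_i$. Lemma 1(b,c) and Proposition 3.1 give
$$\mathcal N(A_1+\dots+A_L)\le\mathcal N\big(\Lambda^{-1}K^{E_n}_{\bar\mu^\sharp}\big)\le2^dL\,\mathcal N\big(K_\mu^{D_n}\big)+\delta_1n^d.$$
With (13) and (14), this gives $(1-2\eta)\mathcal N_0\le2^d\mathcal N(K_\mu^{D_n})$, which proves (12).

It remains to pass to the continuum. By dilating space and multiplying $\mu$ by $\ell^d$, we may assume $\Omega=D$. Apply (12) to the image $\mu_n$ of $n^{-d}\mu$ under $\xi\mapsto\xi/n$. Identify $x\in\mathbb Z^d$ with the cell $(x+[0,1)^d)/n$. Then $K^{D_n}_{\mu_n}$ becomes $\int f_{n,\xi}f_{n,\xi}^*\,d\mu$, where $f_{n,\xi}$ is the step function equal to $e_\xi(x/n)$ on the cell of $x\in D_n$.

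These step functions converge boundedly to $e_\xi$ in $L^2(D)$. So the operators converge to $K_\mu$ in trace norm, and $\varepsilon_{\mu_n}(\xi/n)\to\varepsilon_\mu(\xi)$. All the numbers $\varepsilon_{\mu_n}(\xi/n)$ are at least $(1+k_\mu(0))^{-1}$. The cells of $F$ fill a cube of side $2-\delta$ in the limit. By dominated convergence, the operators on the left of (12) also converge in trace norm, and (5) follows. □

## 4 Error analysis

From here on, $\lesssim$ hides constants that depend only on $d$ and $\delta$. Constants in $O(\delta)$ depend only on $d$.

### 4.1 Selection of frequencies

The following variant of Carathéodory's theorem matches a given set of moments exactly and keeps all others small. Counting tight constraints in this way goes back to Beck and Fiala [5].

**Lemma 3.** *Let $H$ be a real Hilbert space with orthonormal basis $(b_j)$, and let $z_1,\dots,z_n\in H$ have norm at most $1$. Let $p\in\mathbb R^n$ be a probability vector, $G$ a real linear map on $\mathbb R^n$ of rank at most $J$, $L$ a positive integer, and $0<\delta<1$. There is a probability vector $q$ with $Gq=Gp$ and at most $L+(J+L)/(1-\delta)$ nonzero entries, such that $z=\sum_i(p_i-q_i)z_i$ satisfies*
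$$\|z\|^2\le\frac1{\delta L},\qquad|\langle z,b_j\rangle|\le\frac1{\sqrt\delta\,L}\quad\text{for all }j.\tag{15}$$

*Proof.* By splitting each index into $L$ copies, we may assume $p_i\le1/L$. Consider the probability vectors $q$ with $q_i\le1/L$ and $Gq=Gp$ that satisfy the second family of inequalities in (15). They form a compact set containing $p$. On this set minimize
$$\Phi(q)=\|z\|^2-\delta^{-1}|q|^2.$$
Since $\Phi(p)<0$, a minimizer has $\|z\|^2<|q|^2/\delta\le1/(\delta L)$. By Parseval's identity, at most $L-1$ of the constraints indexed by $j$ are tight.

Let $U=\{i:0<q_i<1/L\}$. Let $T$ be the space of vectors supported in $U$ that leave the total mass, $Gq$ and the tight constraints unchanged. Then $\dim T\ge|U|-J-L$.

Because $\langle z,b_j\rangle\to0$, the other constraints have uniform slack. So $q\pm th$ is feasible for $h\in T$ and small $t$. Minimality forces $\|\sum_ih_iz_i\|^2\ge|h|^2/\delta$ on $T$. Summing over an orthonormal basis of $T$ gives
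$$\delta^{-1}\dim T\le\sum_{i\in U}\|z_i\|^2\le|U|.$$
Hence $(1-\delta)|U|\le J+L$. At most $L$ further entries equal $1/L$. □

### 4.2 Discretization error

We first bound the error in terms of the eigenvalue tail. Adding the size of the residual as one more moment is an idea from [9].

**Proposition 4.1.** *Let $\tau>0$ and $\tau\ge\tau_r(\mu)$. There is a Fourier representation $\nu$ with at most $(2^d+\delta)r+2$ frequencies, all in the support of $\mu$, such that*
$$\|K_\mu-K_\nu\|\lesssim\tau/r,\qquad\|K_\mu-K_\nu\|_1\lesssim\tau.$$
*On $[-1,1]^d$, the function $k_\mu-k_\nu$ equals $\int e_\xi\,d\kappa$ for a measure $\kappa$ of total variation $\lesssim\tau$.*

*Proof.* It suffices to obtain $(2^d+O(\delta))r+2$ frequencies for $\delta\le1/2$. Center $D$ at the origin, take $a\in(0,1/2)$ from Lemma A.1, and put
$$D_1=(1+a/2)D,\qquad D_2=(1+a)D,\qquad\Delta=D_1-D_1=(2+a)D.$$
We prove the two norm bounds for $A=K^{D_1}_\mu-K^{D_1}_\nu$. They then hold on $D$ by compression.

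Discarding distant mass and moving the rest to nearby points of the support changes $K_\mu^{D_1}$ arbitrarily little in trace norm. After doubling $\tau$, we may therefore assume that $\mu=\sum_i\mu_i\delta_{\xi_i}$ is finitely supported. The case $\mu=0$ is trivial.

*Step 1: an approximating space with squared accuracy.* By (2) and Lemma A.1, there is $V'\subset L^2(D_2)$ with
$$\dim V'\le(1+\delta)r,\qquad\int\operatorname{dist}(e_\xi,V')^2\,d\mu\le C_0\tau,$$
where $C_0=C_0(d,\delta)$. Scale $\mu$ and $\tau$ together so that $C_0\tau=\delta r$. Lemma 1(a), with $Y$ the projection onto $V'$, gives $\mathcal N(K_\mu^{D_2})\le(1+2\delta)r$.

Apply Theorem 3 with $\Omega=D_2$ and parameter $\min(\delta,a/2)$. The cube $\Omega'$ can be taken to contain $\Delta$. So $B=\Lambda^{-1}K^\Delta_{\mu^\sharp}$ satisfies $\mathcal N(B)\le(2^d+O(\delta))r$.

Let $W$ be spanned by the eigenfunctions of $B$ with eigenvalues above $1/\delta$. Then
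$$\dim W\le(1+\delta)\mathcal N(B)\le(2^d+O(\delta))r.$$
The remaining eigenvalues sum to at most $(1+1/\delta)\mathcal N(B)$. Thus $\int\operatorname{dist}(e_\xi,W)^2\varepsilon_\mu^{-1}\,d\mu\lesssim r$. By (4) and the Cauchy–Schwarz inequality,
$$\int\operatorname{dist}_{L^2(\Delta)}(e_\xi,W)\,d\mu\lesssim r.\tag{16}$$
The distance in (16) appears to the first power. This is the gain supplied by Theorem 3.

*Step 2: selection.* Let $P$ project $L^2(D_1)$ onto the orthogonal complement of $V'|_{D_1}$. Put
$$\psi(\xi)=\operatorname{dist}(e_\xi,W)+\|Pe_\xi\|^2+r/\mu(\mathbb R^d),\qquad\Theta=\int\psi\,d\mu\lesssim r.$$

Let $H$ be the real Hilbert space of $g\in L^2(\Delta)$ with $g(-t)=\overline{g(t)}$. It contains every $e_\xi$, and the normalized exponentials $e_{j/(2+a)}$, $j\in\mathbb Z^d$, form an orthonormal basis. The operator $B$ commutes with the conjugation that defines $H$. Hence the projection $P_W$ maps $H$ onto $W\cap H$, whose real dimension is $\dim W$.

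Apply Lemma 3 with $L=\lceil\delta r\rceil$ and
$$p_i=\frac{\mu_i\psi(\xi_i)}\Theta,\qquad z_i=\frac{(I-P_W)e_{\xi_i}}{\psi(\xi_i)},\qquad Gq=\sum_iq_i\frac{P_We_{\xi_i}}{\psi(\xi_i)}.$$
Set $\nu=\Theta\sum_iq_i\psi(\xi_i)^{-1}\delta_{\xi_i}$. It has at most $(2^d+O(\delta))r+2$ atoms, and $\int\psi\,d\nu=\Theta$. On $\Delta$, the error $g=k_\mu-k_\nu$ equals $\Theta z$. By (15), $\|g\|_{L^2(\Delta)}\lesssim\sqrt r$, and all Fourier coefficients of $g$ are $\lesssim1$ in absolute value.

*Step 3: norms.* The operator $A$ is a compression of periodic convolution with $g$ on $\Delta$. Therefore
$$\|A\|\lesssim1\lesssim\tau/r,\qquad\|A\|_F\lesssim\sqrt r.$$
Next, $\|PAP\|_1\le\int\|Pe_\xi\|^2\,d(\mu+\nu)\le2\Theta$. The operator $A-PAP$ has rank at most $2\dim V'$ and Frobenius norm at most $\|A\|_F$. Hence $\|A\|_1\lesssim r\lesssim\tau$.

*Step 4: the measure $\kappa$.* This step uses only $\|A\|_1\lesssim\tau$, so it applies to the original $\mu$. Let $S_t$ be the translation $f\mapsto f(\cdot+t)$ compressed to $L^2(D_1)$. Let $A=\sum_js_jf_jh_j^*$ be a singular value decomposition. Computing $\operatorname{tr}(S_tA)$ in two ways gives, for $t\in[-1,1]^d$,
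$$(k_\mu-k_\nu)(t)\prod_{i=1}^d\Big(1+\frac a2-|t_i|\Big)=\int e_\xi(t)\sum_js_j\hat f_j(\xi)\overline{\hat h_j(\xi)}\,d\xi.$$
The density on the right has $L^1$ norm at most $\|A\|_1$. The function $(1+a/2-|t|)^{-1}$ on $[-1,1]$ extends to a compactly supported Lipschitz function on $\mathbb R$, which has an integrable Fourier transform. Multiplying by these extensions proves the last claim. □

### 4.3 Slowly decaying spectra

For rough kernels, $\tau_r/r$ can be much larger than $\lambda_{r+1}$. We handle this by discarding frequency cells of small mass, following the heavy–light splitting of [10]. A *cell* is a half-open cube of side $1/2$ centered at a point of $\frac12\mathbb Z^d$. The next lemma shows that a measure carried by few cells has a short eigenvalue tail.

**Lemma 4.** *Suppose $\mu$ is carried by $L$ cells and $\lambda_{2r}(K_\mu)\le\lambda$, with $\lambda>0$. Then $\tau_{2r}(\mu)\le C_d(r+L)\lambda$.*

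*Proof.* Scale so that $\lambda=1$, and write $t=\tau_{2r}(\mu)$. Then $\mathcal N(K_\mu)\ge t/2$. Take $\Lambda$ from Theorem 3 with $\delta=1$. Put $c=2^d+1$ and $\eta^2=1/(8c\Lambda)$.

Choose at most $C_dL$ frequencies such that every $e_\xi$ with $\xi$ in the given cells is within $\eta$, in $L^2(D)$, of a chosen exponential. Let $\tilde\mu$ be $\mu/(4c)$ plus an atom of mass $\eta^{-2}$ at each chosen frequency.

Comparison with the nearest atom alone gives $\varepsilon_{\tilde\mu}\le2\eta^2$ on the cells. Hence $\Lambda^{-1}\tilde\mu^\sharp\ge\mu$. Theorem 3 and Lemma 1 yield
$$t/2\le\mathcal N(K_\mu)\le c\,\mathcal N(K_{\tilde\mu})\le c\Big(2r+\frac t{4c}+C_dL\Big).$$
Subtracting $t/4$ from both sides proves the lemma. □

*Proof of Theorem 1.* Put $\beta=\sum_{j=r+1}^{2r}\lambda_j$. If $\beta=0$, then (2) and the linear independence of exponentials show that $\mu$ has at most $r$ support points. In that case take $\nu=\mu$. Assume now that $\beta>0$.

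We split $\mu=\mu'+\mu''$ into positive measures satisfying
$$\tau_r(\mu')\lesssim\beta,\qquad\|K_{\mu''}\|\lesssim\lambda_{2r}.\tag{17}$$
If $\lambda_{2r}=0$, take $\mu'=\mu$. Otherwise let $\mu'$ be the restriction of $\mu$ to the cells of mass above $4\lambda_{2r}/b_d$, with $b_d$ as in Lemma B.1. Part (b) of that lemma shows that there are $\lesssim r$ such cells, and part (a) bounds $\|K_{\mu''}\|$. Since $K_{\mu'}\preceq K_\mu$, Lemma 4 gives
$$\tau_r(\mu')\le\beta+\tau_{2r}(\mu')\lesssim\beta+r\lambda_{2r}\lesssim\beta.$$

Apply Proposition 4.1 to $\mu'$, with $\tau$ a constant multiple of $\beta$, to obtain $\nu$. The first $m$ singular values of $K_{\mu'}-K_\nu$ have sum
$$\lesssim\min(m/r,1)\,\beta\le\sum_{j=r+1}^{r+m}\lambda_j.$$

For $j\le r$, (17) gives $\lambda_j(K_{\mu''})\lesssim\lambda_{r+j}$. For $j>r$ we have $\lambda_j(K_{\mu''})\le\lambda_j$. So $K_{\mu''}$ obeys the same bound, and the triangle inequality proves (a).

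Letting $m\to\infty$ gives $\mu''(\mathbb R^d)=\operatorname{tr}K_{\mu''}\lesssim\tau_r$. Adding $\mu''$ to the measure $\kappa$ of Proposition 4.1 proves (b). □

### 4.4 Accuracy of posterior mean and determinant

The representation does not depend on the data, and part (b) of Theorem 1 controls its error at arbitrary locations. The perturbation bound for the mean used below is that of [3, Theorem 1].

**Corollary 4.2.** *Let $\nu$ and $C$ be as in Theorem 1. Let $K,\tilde K$ be the covariance matrices of $k_\mu,k_\nu$ at any $N$ points of $D$. For all data $y$ and all $\sigma>0$,*
$$\big\|K(K+\sigma^2I)^{-1}y-\tilde K(\tilde K+\sigma^2I)^{-1}y\big\|\le\frac{CN\tau_r}{\sigma^2}\|y\|,$$
$$\big|\log\det(K+\sigma^2I)-\log\det(\tilde K+\sigma^2I)\big|\le\frac{CN\tau_r}{\sigma^2}.$$

*Proof.* The matrix $K-\tilde K$ is the integral against $\kappa$ of rank-one matrices of trace norm $N$. So $\|K-\tilde K\|_1\le CN\tau_r$. The difference of the two means equals
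$$\sigma^2(\tilde K+\sigma^2I)^{-1}(K-\tilde K)(K+\sigma^2I)^{-1}y,$$
which gives the first bound. For the second, differentiate the log-determinant along the segment from $\tilde K$ to $K$. Each inverse along the way has norm at most $\sigma^{-2}$. □

**Remark 4.1.** Suppose $\mu$ is the EFGP discretization of a kernel. Then $\nu$ lives on the same grid. Its weight-space Gram matrix is a diagonally scaled principal submatrix of the Toeplitz matrix in [3], so the same nonuniform FFT supplies its entries.

## 5 Sharpness of the threshold

We reduce Theorem 2 to a polynomial moment problem by shrinking the spectrum. The grid construction and dimension count in case (ii) are due to di Dio and Kummer [7].

*Proof of Theorem 2.* Fix a large integer $p$. Let $\mathcal G=\{1,\dots,2p+1\}^d$ in case (i), and $\mathcal G=\{1,\dots,p\}^d$ in case (ii). Write $v(\eta)=(\eta^\beta)_{|\beta|\le2p}$ for the vector of monomials at $\eta$. Let $H$ be the dimension of the span of $v(\mathcal G)$.

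In case (i), $H=\binom{2p+d}d$. In case (ii), the monomials with all exponents below $p$ are independent on $\mathcal G$, so
$$H\ge\binom{2p+d}d-d\binom{p+d}d.$$
Put $r=2\binom{p+d}d$. In either case, $2H>cr$ for all large $p$.

Choose positive weights $w_\eta$, $\eta\in\mathcal G$, such that $\sum_\eta w_\eta v(\eta)$ is not in the span of fewer than $H$ vectors from $v(\mathbb Z^d)$. This is possible because countably many subspaces of dimension below $H$ cannot cover an open cone of dimension $H$.

Let $\xi_0=(1,0,\dots,0)$, let $1/h$ be an integer, and define
$$\mu_h=\sum_{\eta\in\mathcal G}w_\eta\big(\delta_{\xi_0+h\eta}+\delta_{-\xi_0-h\eta}\big).$$
This measure is even and supported in $h\mathbb Z^d$. In (2), take $V$ spanned by the functions $x^\beta e_{\pm\xi_0}$ with $|\beta|\le p$. Taylor's theorem gives $\tau_r(\mu_h)=O(h^{2p+2})$. In this proof, constants may depend on everything except $h$.

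Suppose that for every such $h$ there is a permitted $\nu_h$ with at most $cr$ atoms and $\|K_{\mu_h}-K_{\nu_h}\|\le C\tau_r(\mu_h)$. Choose a smooth $\phi$ supported inside $D$ with $\hat\phi(\xi_0)=1$ and with $\hat\phi$ vanishing to order $p+1$ at $-\xi_0$. The function with Fourier transform $((\xi-\xi_0)/h)^\beta\hat\phi(\xi)$ is supported in $D$ and has norm $O(h^{-|\beta|})$. Testing $K_{\mu_h}-K_{\nu_h}$ on this function and $\phi$ gives
$$\int\Big(\frac{\xi-\xi_0}h\Big)^\beta|\hat\phi(\xi)|^2\,d(\mu_h-\nu_h)=O(h^{2p+2-|\beta|}).\tag{18}$$
The atoms of $\mu_h$ near $-\xi_0$ also contribute $O(h^{2p+2-|\beta|})$ to this integral.

Let $\tilde\nu_h$ be the image of $|\hat\phi|^2\nu_h$ under $\xi\mapsto(\xi-\xi_0)/h$. By (18), its moments of degree at most $2p$ converge to $\sum_\eta w_\eta v(\eta)$. Its moments of degree $2p+2$ stay bounded.

Pass to a subsequence along which every weight converges and every atom converges or escapes to infinity. By positivity and the bound in degree $2p+2$, escaping atoms contribute nothing to the limiting moments of degree at most $2p$. The remaining atoms converge to a positive measure $\tilde\nu$ with moment vector $\sum_\eta w_\eta v(\eta)$.

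This measure is supported in $\mathbb Z^d$. In case (i), that holds for every $\tilde\nu_h$. In case (ii), $\tilde\nu$ integrates the nonnegative polynomial $\sum_i\prod_{j=1}^p(\eta_i-j)^2$ to zero, so it is supported in $\mathcal G$.

By the choice of the weights, $\tilde\nu$ has at least $H$ atoms. Along the subsequence, $\nu_h$ therefore has at least $H$ atoms within $O(h)$ of $\xi_0$. The reflected argument, on a further subsequence, gives $H$ more near $-\xi_0$. This contradicts $2H>cr$. □

## 6 Generalizations and conclusions

On a cube, plane waves chosen from the spectrum match the optimal basis up to a constant factor in the error whenever the oversampling ratio exceeds $2^d$. No ratio below $2^d$ works for all kernels. The threshold does not depend on smoothness, length scale or target accuracy. It is a worst-case statement, and particular kernels may need far fewer terms.

Three questions remain.

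1. Our proof gives a very large constant $C(d,\delta)$. A practical selection algorithm with a moderate constant would be valuable.
2. For free frequencies, we have not closed the gap between $2^d-d$ and $2^d$.
3. We count complex exponentials, and $k_\nu$ need not be real. For a real kernel, taking the real part preserves the error bounds and at most doubles the number of frequencies. The pruning threshold for real representations thus lies between $2^d$ and $2^{d+1}$, and we have not determined it.

## A Enlargement of the domain

The next lemma extends an approximating space to a slightly larger cube at a small cost in dimension. Here $D=[-\frac12,\frac12]^d$.

**Lemma A.1.** *For $\delta>0$ there are $a\in(0,1/2)$ and $C$, depending only on $d$ and $\delta$, with the following property. For every subspace $V\subset L^2(D)$ of dimension at most $r$, there is $V'\subset L^2((1+a)D)$ of dimension at most $(1+\delta)r$ such that*
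$$\operatorname{dist}(e_\xi,V')\le C\operatorname{dist}(e_\xi,V)\qquad\text{for all }\xi.$$

*Proof.* Let $\alpha_1(x)=\exp(-x^2/a^{3/2})$ for $|x|\le1/2$, and $\alpha_1(x)=0$ otherwise. Put
$$\alpha(x)=\prod_i\alpha_1(x_i),\qquad S=\{\pm a/2\}^d,\qquad w(t)=\sum_{s\in S}\alpha(t+s).$$
The weights $\alpha$ and $w$ are bounded above and below on $D$ and $(1+a)D$, respectively.

The map $Jg=(g(\cdot-s))_{s\in S}$ is an isometry from $L^2(w)$ into $\bigoplus_sL^2(\alpha)$. Let $P_V$ be the orthogonal projection onto $V$ in $L^2(\alpha)$, and put $T=J^*(\bigoplus_sP_V)J$. Then $0\preceq T\preceq I$. For an orthonormal basis $(v_j)$ of $V$ in $L^2(\alpha)$,
$$\operatorname{tr}T=\sum_{j,s}\int_D\frac{|v_j(x)|^2\alpha(x)^2}{w(x-s)}\,dx\le r\Big(\sup_{|x|\le1/2}\omega(x)\Big)^d,$$
where
$$\omega(x)=\sum_\pm\frac{\alpha_1(x)}{\alpha_1(x)+\alpha_1(x\pm a)}.$$

For $|x|\le1/2-a$ we have $\omega(x)=\sum_\pm(1+e^{\pm2x/\sqrt a-\sqrt a})^{-1}\le e^{\sqrt a}$. For the remaining $x$ we have $\omega(x)\le1+e^{-(1-3a)/\sqrt a}$. Both bounds tend to $1$ as $a\to0$.

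Choose $a$ and $\eta>0$ so that $(\sup\omega)^d\le(1-\eta)(1+\delta)$. Let $V'$ be spanned by the eigenvectors of $T$ with eigenvalues above $1-\eta$. Then $\dim V'\le(1+\delta)r$, and
$$\eta\operatorname{dist}_w(e_\xi,V')^2\le\langle(I-T)e_\xi,e_\xi\rangle=\sum_s\operatorname{dist}_\alpha(e_\xi(\cdot-s),V)^2=2^d\operatorname{dist}_\alpha(e_\xi,V)^2.$$
The equivalence of the weighted and unweighted norms finishes the proof. □

## B Eigenvalue estimates from cell masses

Part (a) below is a standard large sieve inequality. One-dimensional matrix versions of both parts, with logarithmic factors, appear in [10]. Put $b_d=(2/\pi)^{2d}$.

**Lemma B.1.** *Let $m>0$.*

*(a) If every cell has $\mu$-mass at most $m$, then $\|K_\mu\|\le10^dm$.*

*(b) If $L\ge2j\,100^d/b_d$ cells have mass at least $m$, then $\lambda_j(K_\mu)\ge b_dm/2$.*

*Proof.* Center $D$ at the origin and let $f\in L^2(D)$. For $l\in\mathbb Z^d$ and $|u|_\infty\le1/4$,
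$$\hat f(l/2+u)=\sum_\beta\frac{(-2\pi iu)^\beta}{\beta!}\,\widehat{x^\beta f}(l/2).$$
Parseval's identity gives $\sum_l|\widehat{x^\beta f}(l/2)|^2\le2^d4^{-|\beta|}\|f\|^2$. By Minkowski's inequality,
$$\langle K_\mu f,f\rangle\le m\sum_l\sup_u|\hat f(l/2+u)|^2\le m\,(2e^{\pi/2})^d\|f\|^2.$$
This proves (a).

For (b), choose $\mu'\le\mu$ with mass exactly $m$ on each of the $L$ cells and no mass elsewhere. Frequencies in a common cell satisfy $|\langle e_\xi,e_{\xi'}\rangle|^2\ge b_d$. Using (a) and $\operatorname{tr}K_{\mu'}=Lm$,
$$b_dLm^2\le\operatorname{tr}K_{\mu'}^2\le j\,100^dm^2+\lambda_j(K_{\mu'})\,Lm.$$
Hence $\lambda_j(K_\mu)\ge\lambda_j(K_{\mu'})\ge b_dm/2$. □
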